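# Subdifferential Criteria for Quasiconvexity and Pseudoconvexity: Proofs by a Single Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two theorems of Aussel. The first characterizes quasiconvex lower semicontinuous functions by a mixed property. The second states that a lower semicontinuous, radially continuous function is pseudoconvex if and only if it is quasiconvex and its critical points are global minimizers. The setting is the original one: an abstract subdifferential, contained in the Clarke–Rockafellar or the upper Dini subdifferential, on a Banach space with a ∂-smooth renorm. No mean-value inequality is used. The difficult half of each theorem follows from one penalized minimization, over a truncated tube in the first case and over a ball in the second.

**Key Words.** Abstract subdifferential, quasiconvexity, pseudoconvexity, mixed property, smooth variational principle.

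## 1. Preliminaries

The two main results of Aussel (Ref. 1, Theorems 2.1 and 4.1) are Theorems 2.1 and 3.1 below. Their original proofs rest on the approximate mean-value inequality of Aussel, Corvellec, and Lassonde (Ref. 2), a descendant of Zagrodny's theorem (Ref. 3). Related criteria in Ref. 4, and the short treatment of the Fréchet subdifferential in Ref. 5, also depend on an approximate mean-value theorem.

Both results need much less than such a theorem: one subgradient $u^*\in\partial f(u)$, at a suitable point $u$, with $\langle u^*,y-u\rangle>0$. If $u$ is a local minimizer of $f+h$, with $h$ convex and smooth, this sign holds as soon as $h(y)<h(u)$. We therefore build a penalty which is smaller at $y$ than at every possible minimizer. This is done in Lemma 1.3, starting from the axioms.

Let $X$ be a real Banach space with dual $X^*$. Functions denoted by $f$ map $X$ into $\mathbb R\cup\{+\infty\}$, and l.s.c. means lower semicontinuous.

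**Definition 1.1.** See Ref. 2. A subdifferential $\partial$ assigns a set $\partial f(x)\subset X^*$ to each l.s.c. function $f$ and each $x\in X$, subject to three rules:

- (P1) for convex $f$, $\partial f$ is the subdifferential of convex analysis;
- (P2) $0\in\partial f(x)$ at each local minimizer $x\in\operatorname{dom}f$;
- (P3) $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ if $g$ is real-valued, convex, continuous, and $\partial$-differentiable at $x$, the last condition meaning that $\partial g(x)\ne\emptyset$ and $\partial(-g)(x)\ne\emptyset$.

**Definition 1.2.** See Ref. 2. A norm is $\partial$-smooth if the following convex continuous functions are $\partial$-differentiable everywhere:

- (a) $d_S^2$, where $d_S$ is the distance to a closed segment $S$;
- (b) $\sum_n\mu_n\|\cdot-v_n\|^2$, where $\mu_n\ge0$, $\sum_n\mu_n=1$, and $(v_n)$ converges.

The function $\|\cdot-y\|^2$ is of type (b), so $S$ may be a single point.

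We keep the two standing assumptions of Ref. 1. First, $X$ has an equivalent $\partial$-smooth norm, which we use from now on. Second,

$$\partial\subset\partial^{CR}\quad\text{or}\quad\partial\subset\partial^{D^+}.\tag{H}$$

The sets $\partial^{CR}f(x)$ and $\partial^{D^+}f(x)$ are empty if $f(x)=+\infty$. Otherwise, they consist of the $x^*\in X^*$ majorized, respectively, by the functions of $v$

$$f^\uparrow(x,v)=\sup_{\varepsilon>0}\ \limsup_{\substack{u\to x,\ f(u)\to f(x)\\ t\searrow0}}\ \inf_{\|w-v\|\le\varepsilon}\frac{f(u+tw)-f(u)}{t},$$

$$f^{D^+}(x,v)=\limsup_{t\searrow0}\frac{f(x+tv)-f(x)}{t}.$$

The first two lemmas are standard tools: the Fermat rule, and a weak form of the Borwein–Preiss principle (Ref. 6) with its usual iterative proof. We prove them so that the paper relies on no outside result.

**Lemma 1.1.** Let $h=\sum_{i=1}^k c_ig_i$, with $c_i>0$ and each $g_i$ of type (a) or (b). If $f$ is l.s.c. and $u\in\operatorname{dom}f$ is a local minimizer of $f+h$, then some $u^*\in\partial f(u)$ satisfies

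$$\langle u^*,y-u\rangle\ge h(u)-h(y),\qquad\forall y\in X.$$

**Proof.** Take integers $n_i\ge c_i$. Both $h$ and $-h+\sum_i n_ig_i$ are convex and continuous, hence subdifferentiable at $u$ by (P1). Removing the copies of the $g_i$ one at a time with (P3) gives $\partial(-h)(u)\neq\emptyset$. Thus $h$ is $\partial$-differentiable at $u$, and (P2), (P3) yield $u^*\in\partial f(u)$ with $-u^*\in\partial h(u)$. By (P1), this is the stated inequality. □

**Lemma 1.2.** Let $A\subset X$ be nonempty, closed, and bounded, let $F:A\to\mathbb R$ be l.s.c. and bounded below, and let $\delta>0$. There is a convergent sequence $(v_n)$ in $A$ such that $F+\delta\Delta$ attains its minimum on $A$, where

$$\Delta=\sum_{n\ge1}2^{-n}\|\cdot-v_n\|^2.$$

**Proof.** Put $F_1=F$. Given $F_n$, let $m_n=\inf_AF_n$, choose $v_n\in A$ with $F_n(v_n)\le m_n+8^{-n}$, and put $F_{n+1}=F_n+\delta2^{-n}\|\cdot-v_n\|^2$. Since $m_{n+1}\le F_{n+1}(v_n)=F_n(v_n)$, we have

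$$m_n+\delta2^{-n}\|v_{n+1}-v_n\|^2\le F_{n+1}(v_{n+1})\le m_n+2\cdot8^{-n}.$$

Hence $\|v_{n+1}-v_n\|\le(2/\delta)^{1/2}2^{-n}$, and $(v_n)$ converges to some $u\in A$. Let $m=\inf_A(F+\delta\Delta)$. For $n\ge k$, we have $F_k(v_n)\le F_n(v_n)\le m+8^{-n}$, so $F_k(u)\le m$ by lower semicontinuity. Letting $k\to\infty$ gives $(F+\delta\Delta)(u)\le m$. □

The next lemma takes the place of the mean-value inequality.

**Lemma 1.3.** Let $f$ be l.s.c. and bounded below on a closed bounded set $C$. Let $S$ be a closed segment, $y\in S$, and $g=Kd_S^2$ with $K>0$. Assume that $\lambda\in\mathbb R$ is such that:

- (i) $(f+g)(x)<\lambda$ for some $x\in C$;
- (ii) the set $A=\{u\in C:(f+g)(u)\le\lambda\}$ lies in the interior of $C$ and does not contain $y$.

Then there exist $u\in C$ and $u^*\in\partial f(u)$ with $\langle u^*,y-u\rangle>0$.

**Proof.** The set $A$ is closed and bounded and contains $x$. Put $\alpha=\operatorname{dist}(y,A)>0$ and $M=[\operatorname{diam}(A\cup\{y\})]^2$. Fix $\varepsilon>0$ so small that

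$$(f+g)(x)+(\varepsilon+\varepsilon^2)M<\lambda,\qquad\varepsilon M<\alpha^2.$$

Lemma 1.2 provides a function $\Delta$ and a minimizer $u$ of $f+h$ on $A$, where

$$h=g+\varepsilon\|\cdot-y\|^2+\varepsilon^2\Delta.$$

Note that $0\le\Delta\le M$ on $A\cup\{y\}$. Hence $(f+h)(u)\le(f+h)(x)<\lambda$, whereas $f+h\ge f+g>\lambda$ on $C\setminus A$. So $u$ minimizes $f+h$ on $C$, and it is a local minimizer by (ii). Since $g(y)=0$, Lemma 1.1 gives $u^*\in\partial f(u)$ with

$$\langle u^*,y-u\rangle\ge h(u)-h(y)\ge\varepsilon\alpha^2-\varepsilon^2M>0.\qquad\square$$

## 2. Characterization of Quasiconvexity

A function $f$ is quasiconvex if $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]$. To show that the mixed property of Ref. 1 forces this inequality, we take a thin tube around $[x,y]$ and cut it at a point where the inequality fails. Lemma 1.3 produces a subgradient on the side of $x$, and the segment from its base point to $y$ must cross the cut.

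**Theorem 2.1.** Let $X$ be a Banach space with a $\partial$-smooth renorm, let $\partial$ satisfy (H), and let $f$ be l.s.c. The following are equivalent:

- (i) $f$ is quasiconvex;
- (ii) if $x^*\in\partial f(x)$ and $\langle x^*,y-x\rangle>0$, then $f(z)\le f(y)$ for all $z\in[x,y]$.

**Proof.** (i) ⇒ (ii). By quasiconvexity, it is enough to show that $f(x)\le f(y)$. Suppose that $f(y)<f(x)$. For all $u$ near $x$, we have $f(y)<f(u)$, and hence

$$f(u+t(y-u))\le f(u),\qquad\forall t\in\,]0,1].$$

Taking $u=x$ gives $f^{D^+}(x,y-x)\le0$. Taking the direction $w=y-u$, which tends to $y-x$, gives $f^\uparrow(x,y-x)\le0$. By (H), this contradicts $\langle x^*,y-x\rangle>0$.

(ii) ⇒ (i). Suppose that there are $z\in\,]x,y[$ and $\lambda\in\mathbb R$ with

$$\max\{f(x),f(y)\}<\lambda<f(z).$$

Write $d=d_{[x,y]}$ and $\rho=\|z-y\|$, so that $0<\rho<\|x-y\|$. Since $f$ is l.s.c. and $[x,y]$ is compact, there are $m\in\mathbb R$ and $r>0$ such that $f\ge m$ on $\{d\le r\}$ and $f>\lambda$ on the closed ball of radius $2r$ about $z$. Put

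$$C=\{u: d(u)\le r,\ \|u-y\|\ge\rho\}.$$

Then

$$d(w)\le r\ \text{ and }\ \|w-y\|=\rho\quad\Longrightarrow\quad f(w)>\lambda.\tag{1}$$

Indeed, if $c\in[x,y]$ is nearest to $w$, then $\|c-z\|=\big|\|c-y\|-\|w-y\|\big|\le r$, so $\|w-z\|\le2r$.

Let $g=Kd^2$, where $K>0$ and $m+Kr^2>\lambda$. A boundary point of $C$ satisfies $d=r$ or $\|\cdot-y\|=\rho$. In both cases $f+g>\lambda$ there, by the choice of $K$ or by (1). Moreover, $y\notin C$, $x\in C$, and $(f+g)(x)=f(x)<\lambda$. Lemma 1.3 therefore gives $u\in C$ and $u^*\in\partial f(u)$ with $\langle u^*,y-u\rangle>0$.

The segment $[u,y]$ lies in the convex set $\{d\le r\}$, and it contains a point $w$ with $\|w-y\|=\rho$. By (1), $f(w)>\lambda>f(y)$, contradicting (ii). □

## 3. Pseudoconvexity

A function $f$ is pseudoconvex if

$$x^*\in\partial f(x)\ \text{ and }\ \langle x^*,y-x\rangle\ge0\quad\Longrightarrow\quad f(x)\le f(y).$$

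It is radially continuous if its restriction to each segment is continuous as a map into $]-\infty,+\infty]$.

In Ref. 1, the passage from pseudoconvexity to quasiconvexity uses the mean-value inequality twice. It can be carried out inside one small ball.

**Proposition 3.1.** Let $X$ be a Banach space with a $\partial$-smooth renorm, and let $f$ be l.s.c. and pseudoconvex. If $z\in[x,y]$ and $f(z)<+\infty$, then $f(z)\le\max\{f(x),f(y)\}$.

**Proof.** Suppose that $m=\max\{f(x),f(y)\}<f(z)$. Choose a closed ball $C$ about $z$, of radius $r>0$, on which $f>m$. For $u\in C$ and $u^*\in\partial f(u)$, pseudoconvexity gives $\langle u^*,x-u\rangle<0$ and $\langle u^*,y-u\rangle<0$. Taking a convex combination, we obtain

$$\langle u^*,z-u\rangle<0,\qquad\forall u\in C,\ \forall u^*\in\partial f(u).\tag{2}$$

In particular, $\partial f(z)=\emptyset$.

Let $g=K\|\cdot-z\|^2$, where $m+Kr^2=f(z)$. By Lemma 1.1, $z$ is not a local minimizer of $f+g$. Hence there are $p\in C$ and $\lambda\in\mathbb R$ with $(f+g)(p)<\lambda<f(z)$. At $z$ and on the boundary of $C$, we have $f+g\ge f(z)>\lambda$. Lemma 1.3, applied with $S=\{z\}$, now contradicts (2). □

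The following theorem goes back to Crouzeix and Ferland (Ref. 7) in the differentiable case.

**Theorem 3.1.** Let $X$ be a Banach space with a $\partial$-smooth renorm, let $\partial$ satisfy (H), and let $f$ be l.s.c. and radially continuous. The following are equivalent:

- (i) $f$ is pseudoconvex;
- (ii) $f$ is quasiconvex, and every $x$ with $0\in\partial f(x)$ is a global minimizer of $f$.

**Proof.** (i) ⇒ (ii). The assertion about minimizers is the case $x^*=0$ of the definition. If $f$ were not quasiconvex, some $z\in[x,y]$ would satisfy $f(z)>\max\{f(x),f(y)\}$. By the intermediate value theorem on $[x,z]$, we could choose such a point with $f(z)$ finite. Proposition 3.1 excludes this.

(ii) ⇒ (i). Let $x^*\in\partial f(x)$ and $\langle x^*,y-x\rangle\ge0$. If $x^*=0$, then $f(x)\le f(y)$ by hypothesis. Otherwise, choose $e\in X$ with $\langle x^*,e\rangle>0$. For $t>0$, we have $\langle x^*,y+te-x\rangle>0$, so $f(x)\le f(y+te)$ by the implication (i) ⇒ (ii) of Theorem 2.1. Radial continuity gives $f(x)\le f(y)$ as $t\searrow0$. □

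## 4. Final Remarks

(i) The simplification lies in Theorem 2.1, (ii) ⇒ (i), and Theorem 3.1, (i) ⇒ (ii). The mean-value approach solves a sequence of penalized problems, locates a limit point on the segment, estimates the subgradients, and transfers the hypothesis to the limit. Here one problem is solved, and the sign comes from $h(y)<h(u)$. For Theorem 2.1, this is possible because the penalty measures the distance to the whole segment $[x,y]$, although the minimization takes place on one side of $z$ only. The two remaining implications are the elementary arguments of Ref. 1, slightly condensed.

(ii) Combining the squared distance to a segment with the Borwein–Preiss principle is an idea of Ref. 2. The closest precedent known to us for bypassing the mean-value theorem is due to Ivanov and Zlateva (Ref. 8), who prove that a monotone subdifferential implies convexity. They also work on a tube and use the convexity inequality for a penalty vanishing at the target point. Their argument uses barrier functions, sequences of subgradients, and an axiom allowing arbitrary convex continuous perturbations, which is not available under Definition 1.1.

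(iii) Proposition 3.1 uses neither (H) nor radial continuity, and it needs only functions of type (b). It shows that, on a Banach space with a $\partial$-smooth renorm, a l.s.c. pseudoconvex function with convex domain is quasiconvex. For the Clarke–Rockafellar subdifferential, this consequence is known; see Daniilidis and Hadjisavvas (Ref. 9).
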